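\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\err}{\mathcal{E}}

\begin{document}

\title{The entanglement-assisted capacity region of the bosonic interference
channel with strong interference and low signal-to-noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ sender--receiver pairs that communicate through a passive linear
optical network with a common thermal background. Each pair shares unlimited
entanglement, and different pairs share none. We fix the photon budgets, the
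ratios of the transmissivities, and a positive lower bound on the background.
When every sender couples more strongly to the other receivers than to her own,
and the ratio of transmissivity to background is below a positive threshold, we
determine the entire capacity region exactly. An optimal code superposes a
coherent-state layer, which all receivers decode, on a two-mode squeezed vacuum
layer, which the other receivers treat as noise. We also show, under an explicit
low signal-to-noise condition that permits both weak and strong cross links,
that two-mode squeezed vacuum and treating interference as noise achieve the sum
capacity. The converses cover non-Gaussian inputs that are entangled across
channel uses. They rest on an estimation-theoretic formula for the Holevo
information and on a genie built from a rate--distortion problem.
\end{abstract}

Entanglement between the two ends of a link is most valuable when the link is
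poor. On a lossy bosonic channel with a thermal background, the ratio of the
entanglement-assisted capacity~\cite{BSST,HW} to the unassisted
capacity~\cite{GGCH} grows without bound as the signal becomes dim. The
two-mode squeezed vacuum (TMSV) attains the assisted capacity. It is natural to
ask what happens when several such links disturb one another.

Xu and Wilde~\cite{XW} developed decoders for the entanglement-assisted multiple
access channel of Hsieh, Devetak, and Winter~\cite{HDW}. They evaluated a TMSV
strategy on a bosonic example and asked whether it is optimal. They also proposed,
as future work, the interference channel in which each sender shares
entanglement with her own receiver. For bosonic multiple access channels, Shi
\textit{et al.}~\cite{SHGZZ} later evaluated the TMSV region with noise and many
senders, and Shi and Zhuang~\cite{SZ} proved that Gaussian entanglement maximizes
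the total rate; see also Ref.~\cite{SB}. That problem has one receiver, who holds
all of the idlers.

Earlier work on interference channels concerns other resources. The classical
two-user Gaussian capacity region is known under strong
interference~\cite{C75,S81,HK}, where each receiver decodes the unwanted signal.
The sum capacity is known under sufficiently weak interference~\cite{SKC,MK,AV},
where each receiver treats that signal as noise. Refs.~\cite{FHSSW,Sen,GSW} treat
unassisted quantum and bosonic interference channels, and Ref.~\cite{HMAD} treats
classical channels with entanglement between the senders. We know of no earlier
capacity theorem for a bosonic interference channel with sender--receiver
entanglement.

The new difficulty is that a receiver does not hold the other pairs' idlers. To
him, an interfering TMSV signal is thermal noise, however strong it is. One might
hope for a structured non-Gaussian signal that keeps the benefit of entanglement
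and that the other receivers can still partly remove. We show that, at low
signal-to-noise ratio, no such signal improves on a Gaussian code. Our results
are the following:

\begin{enumerate}
\item \emph{Capacity region} (Theorem~\ref{thm:region}). Suppose that each cross
link is stronger than the direct link of the same sender. Fix the photon budgets,
the ratios of the transmissivities, and a positive lower bound on the background.
If the ratio of transmissivity to background is small enough, a two-layer
Gaussian code with time sharing achieves the whole capacity region, for any
number of pairs.

\item \emph{Sum capacity} (Theorem~\ref{thm:sum}). Under the explicit low
signal-to-noise condition~(\ref{eq:cond}), TMSV inputs and treating interference
as noise achieve the sum capacity. The condition can hold when the cross links
are much stronger than the direct links.

\item \emph{A price for entanglement} (Corollary~\ref{cor:price}). In the regime
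of the first result, one pair can attain its interference-free assisted capacity
only if every other pair stays below its interference-free \emph{unassisted}
capacity.
\end{enumerate}

Interference changes the rates by only a small fraction in these regimes. The
theorems determine that change exactly at fixed channel parameters, with no error
term and no regularization.

The code combines the layers of Han and Kobayashi~\cite{HK} with bosonic
trade-off coding~\cite{WHG}. The main contribution is the converse. We assign to
each sender an effective number of entangled photons, defined by the Fisher
information of her heterodyne distribution. We show that this one number limits
her gain from entanglement (Section~\ref{sec:single}) and also forces a
corresponding amount of noise on the other receivers (Section~\ref{sec:genie}).
Both estimates have error terms. These vanish for the optimal Gaussian inputs
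and are otherwise outweighed by losses in rate.

The argument borrows several ideas. It uses the relation between information and
estimation error~\cite{GSV}, Eldan's stochastic localization~\cite{E13}, and the
integral representation of the entropy Hessian~\cite{LR}. Eldan, Lehec, and
Shenfeld~\cite{ELS} also decompose a distribution into nearly Gaussian pieces, by
a different construction. We use neither the conditional entropy power
inequality~\cite{DT} nor the recently announced entropy photon-number
inequality~\cite{EPnI}.

\section{The Entanglement-Assisted Bosonic Interference Channel}

Logarithms are natural. Sender $i$ controls a mode $\hat a_i$, and receiver $j$
obtains the mode
\begin{equation}
\hat c_j=\sum_{i=1}^K h_{ji}\hat a_i+\hat z_j .
\end{equation}
The matrix $h$ is a contraction, and $\kappa_{ji}\equiv|h_{ji}|^2$ is the
transmissivity from sender $i$ to receiver $j$. The noise $\hat z_j$ consists of
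vacuum from the unused ports of the network and an independent circular Gaussian
displacement with mean photon number $n>0$.

In a code of length $m$, each pair shares an arbitrary state on separable Hilbert
spaces, and the states of different pairs are in tensor product. The messages are
uniform and independent. Sender $i$ encodes her message and her share into $m$
modes, with at most $mN_i$ photons on average, where $N_i>0$. Each receiver
measures his output together with his share. The capacity region $\mathcal{C}$ is
the closure of the set of rate vectors achievable with vanishing average error.

Let $g(x)\equiv(x+1)\ln(x+1)-x\ln x$. For $0\le M\le N$, define
\begin{align}
F(\kappa,N,M,b)&\equiv g(\kappa N+b)+g(M)-g(x_+)-g(x_-),\\
2x_\pm+1&\equiv\sqrt{(1+b+(1-\kappa)M)^2+4\kappa bM}\pm\big(b-(1-\kappa)M\big).
\end{align}
Then $F(\kappa,M,M,b)$ is the mutual information of a TMSV with $M$ photons sent
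through a channel with transmissivity $\kappa$ and background $b$~\cite{HW}. For
a vector $\mathbf M$ with $0\le M_i\le N_i$, set
\begin{equation}
F_j(M,b)\equiv F(\kappa_{jj},N_j,M,b),\qquad
b_j(\mathbf M)\equiv n+\sum_{i\ne j}\kappa_{ji}M_i,\qquad
r_j(\mathbf M)\equiv F_j\big(M_j,b_j(\mathbf M)\big).
\end{equation}
Our candidate for the capacity region is the compact convex set
\begin{equation}
\mathcal{R}\equiv\mathrm{conv}\bigcup_{\mathbf M}
\{\mathbf R:\ 0\le R_j\le r_j(\mathbf M)\text{ for all }j\}.
\end{equation}

We will use an integral form of $F$. Let $w_t(M)\equiv t(1-t)/(M+1-t)$, so that
$0\le w_t\le t$ for $0<t<1$. Direct calculation gives
$g(x)=1+\int_0^1\ln(x+t)\,dt$ and
$(x_++t)(x_-+1-t)=(M+1-t)(b+(1-\kappa)t+\kappa w_t)$. Hence
\begin{equation}
F(\kappa,N,M,b)=\int_0^1\ln\frac{b+\kappa N+t}{b+(1-\kappa)t+\kappa w_t(M)}\,dt .
\label{eq:Fint}
\end{equation}
Differentiating under the integral, we obtain
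\begin{equation}
\frac{\partial F}{\partial M}\ge\frac{\kappa\,\ell(N)}{b+1},\qquad
\frac{\kappa N}{(b+\kappa N+1)^2}\le-\frac{\partial F}{\partial b}
\le\frac{\kappa(N+1)}{b^2},
\label{eq:slopes}
\end{equation}
where
\begin{equation}
\ell(N)\equiv\int_0^1\frac{t(1-t)}{(N+1-t)^2}\,dt=(2N+1)\ln(1+1/N)-2>0 .
\end{equation}

\section{Layered Coding with Successive Decoding}

\begin{theorem}[Layered Coding]\label{thm:ach}
The rate vector $\mathbf r(\mathbf N)$ is always achievable. Moreover,
$\mathcal R\subseteq\mathcal C$ if
\begin{equation}
\kappa_{ji}\ge\kappa_{ii}\Big(1+\frac1n\sum_l\kappa_{jl}N_l\Big)
\qquad\text{for all }j\ne i.
\label{eq:strong}
\end{equation}
\end{theorem}

\begin{proof}
We use the packing argument of position-based coding~\cite{AJW,QWW}. Suppose that
a receiver holds a system $S^m$ and $e^{mR}$ candidate registers $X^m$. The true
candidate has joint state $\omega_{XS}^{\otimes m}$ with $S^m$, and each other
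candidate has joint state $(\omega_X\otimes\omega_S)^{\otimes m}$. If
$R<I(X;S)_\omega$, then he can identify the true candidate with vanishing error.
In infinite dimensions he first applies local channels with finite-dimensional
outputs that nearly preserve $I(X;S)$.

Fix $\mathbf M$ and let $L_i\equiv N_i-M_i$. Sender $i$ has a public random
codebook, whose letters $X_i$ are independent circular Gaussians of variance
$L_i$. She also shares with her receiver a list of blocks, each consisting of $m$
copies of the TMSV with $M_i$ photons. Her message has two parts. The first
selects a codeword and the second selects a block. She displaces her half of that
block by the codeword and transmits it.

Let $T_j\equiv n+\sum_l\kappa_{jl}N_l$ and $b_j=b_j(\mathbf M)$. Receiver $j$
decodes in three stages.
\begin{enumerate}
\item He decodes the codeword of each sender $i\ne j$, treating everything else
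as noise. This succeeds at rates below $g(T_j)-g(T_j-\kappa_{ji}L_i)$.
\item Knowing those codewords, he decodes the codeword of sender $j$. This
succeeds at rates below
$R_j'\equiv g(\kappa_{jj}N_j+b_j)-g(\kappa_{jj}M_j+b_j)$.
\item Knowing all codewords, he finds the idler block that is correlated with his
output. This succeeds at rates below $F(\kappa_{jj},M_j,M_j,b_j)$.
\end{enumerate}
The last two rates add up to $r_j(\mathbf M)$. The first stage imposes no further
restriction. Indeed, $g$ is concave and $xg'(x)$ is increasing, so
(\ref{eq:strong}) gives
\begin{equation}
g(T_j)-g(T_j-\kappa_{ji}L_i)\ge\kappa_{ji}L_i\,g'(T_j)
\ge\kappa_{ji}L_i\,\frac{n}{T_j}\,g'(n)\ge\kappa_{ii}L_i\,g'(n)\ge R_i'.
\end{equation}
Each of the $K+1$ measurements has vanishing error on the undisturbed state, on
average over the codebooks. By the gentle measurement lemma, they can be
performed one after another. If we lower each nonzero codebook variance slightly,
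the energy constraints hold with probability tending to one, so good codebooks
exist. For $\mathbf M=\mathbf N$ only the third stage is present, and
(\ref{eq:strong}) is not needed.
\end{proof}

\section{An Outer Bound for a Single Receiver}\label{sec:single}

\subsection{Classical Preliminaries}

Random vectors take values in $\mathbb C^m$. The law $\N_v$ is the centered
circular Gaussian with variance $v$ per coordinate, and $B_\theta$ denotes an
independent Brownian motion with law $\N_\theta$. A vector $X$ with density $p$
has score $\xi_X\equiv-\partial_{\bar x}\ln p(X)$ and Fisher information
$J(X)\equiv\E|\xi_X|^2$. Integration by parts gives $\E[\bar\xi_X\cdot X]=m$. We
call $X$ \emph{$\sigma$-subgaussian} if
$\E e^{2\mathrm{Re}\,\bar z\cdot X}\le e^{\sigma|z|^2}$ for all $z$; this forces
$\E X=0$.

We need five standard facts. In them, second moments are finite, as is $J(X)$
wherever $\xi_X$ appears. The vectors $X'$ and $Z\sim\N_{n_0}$ are independent of
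$X$.
\begin{align}
\xi_{X+X'}&=\E[\xi_X\mid X+X'],\label{eq:stam}\\
D(X\|\N_v)&\le v\,\E|\xi_X-X/v|^2,\label{eq:lsi}\\
D(X+Z\|\N_{v+n_0})&\le\frac{v}{v+n_0}\,D(X\|\N_v),\label{eq:ou}\\
I(X;\theta X+B_\theta)&=\int_0^\theta\E\big|X-\E[X\mid sX+B_s]\big|^2\,ds,
\label{eq:gsv}\\
\E\big|\E[X\mid G]\big|^2&\le\sigma\,I(X;G)
\quad\text{for any $G$, if $X$ is $\sigma$-subgaussian.}\label{eq:dv}
\end{align}
These are the Stam--Blachman identity~\cite{Bl}, the Gaussian logarithmic Sobolev
inequality and the entropy decay that it implies~\cite{Gross}, the identity of
Ref.~\cite{GSV}, and a direct consequence of the Gibbs variational principle.

\subsection{Reduction to Classical Interference}

Consider a code of length $m$. Let $\rho_i$ be the average input state of sender
$i$, and let $A_i$ purify it. Write $C_j$ for the output, $\mathsf m_j$ for the
message, and $S_j$ for the share of receiver $j$. The message is independent of
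$S_j$, and $\mathsf m_jS_j$ can be obtained from $A_j$ by a channel. Therefore
$I(\mathsf m_j;S_jC_j)\le I(\mathsf m_jS_j;C_j)\le I(A_j;C_j)$. By Fano's
inequality, every $\mathbf R\in\mathcal C$ satisfies
\begin{equation}
\sum_j\mu_jR_j\le\sup_{m,\rho_1,\dots,\rho_K}\frac1m\sum_j\mu_jI(A_j;C_j)
\qquad\text{for all }\mu_j\ge0,
\label{eq:fano}
\end{equation}
where $\rho_i$ ranges over $m$-mode states with mean photon number at most $mN_i$.

Suppose that $n_{0}\equiv n-\sum_i\kappa_{ji}>0$. The channel to receiver $j$
then has a measure-and-prepare form. One heterodynes each input, obtaining
independent outcomes $Q_i\in\mathbb C^m$, and prepares the coherent state with
amplitude
\begin{equation}
\sum_ih_{ji}Q_i+Z,\qquad Z\sim\N_{n_0}.
\label{eq:eb}
\end{equation}
To check this, note that in the Heisenberg picture both channels send the
displacement by $z$ to the product of the displacements by $\bar h_{ji}z$, times
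$\exp\{-(n+\frac12-\frac12\sum_i\kappa_{ji})|z|^2\}$.

For the rest of this section we consider one link, in the following setting.
\begin{itemize}
\item The input is a pure state $|\phi\rangle$ of $A$ and $m$ modes, with mean
photon number at most $mN$. Its heterodyne outcome is $Q$. Given $Q$, the system
$A$ is in a pure state $|\psi\rangle$.
\item The output $C$ is the coherent state with amplitude
$\alpha=\sqrt\kappa\,Q+W$, where $W=X+Z$ and $Z\sim\N_{n_0}$.
\item A classical variable $U$ satisfies $\E[X\mid U]=0$, and $Q$, $(X,U)$, $Z$
are independent.
\end{itemize}
Let $\xi_W$ be the score of $W$ given $U$, and define
\begin{equation}
M\equiv\frac{m}{J(Q)}-1,\qquad d\equiv\frac{\E|W|^2}{m}<\infty,\qquad
\err\equiv\E|\xi_W-W/d|^2 .
\label{eq:defs}
\end{equation}
We call $M$ the \emph{effective entangled photon number}. For copies of a TMSV it
is the mean photon number. The Cram\'er--Rao inequality and $\E|Q|^2\le m(N+1)$
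give $M\le N$.

\subsection{Estimation with Quantum Side Information}

Given all of the classical variables, $AC$ is in the state
$|\psi\rangle|\alpha\rangle$. Write $\langle\cdot\rangle$ for expectation in this
state. For $0<t<1$ and operators $L,O$ that may depend on the classical
variables, define
\begin{equation}
(L,O)\equiv\E\big[(1-t)\langle L^\dagger O\rangle+t\langle OL^\dagger\rangle\big].
\end{equation}
After removing null vectors and completing, we obtain a Hilbert space with norm
$\|\cdot\|$. Scalar random variables keep their $L^2$ norm. For $m$-tuples of
operators we sum over the coordinates.

Let $Y_\theta\equiv\theta Q+B_\theta$ and $\tilde Q\equiv Q-\E[Q\mid Y_\theta]$.
For $S\in\{A,C,AC\}$, let $P_S$ project onto the closure of the bounded operators
on $S$ that depend only on $(Y_\theta,U)$. We abbreviate
$\int_0^1dt\int_0^\infty d\theta$ by $\iint$.

\begin{lemma}[Holevo Information as an Estimation Gain]\label{lem:immse}
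$I(Q;S\mid U)=\iint\|P_S\tilde Q\|^2$.
\end{lemma}

The proof is in Appendix~\ref{app}. The next lemma limits how well the purifying
system can predict $Q$. It extends Carlen's identity~\cite{Carlen}, which says
that $J(Q)=m$ for a pure state of the modes.

\begin{lemma}[Prediction from the Purification]\label{lem:cr}
We have $M\ge0$ and
\begin{equation}
\|Q-P_AQ\|^2\ge\frac{m}{\theta+1/u_t},\qquad
u_t\equiv1-t+w_t(M)=\frac{(1-t)(M+1)}{M+1-t}.
\end{equation}
\end{lemma}

\begin{proof}
Define vectors of $A$ by $\phi(q)\equiv\pi^{-m/2}\langle q|\phi\rangle$ and
$\chi_k(q)\equiv\pi^{-m/2}\langle q|(q_k-\hat a_k)|\phi\rangle$, where $k$ labels
the modes. Since $e^{|q|^2/2}\langle q|$ is holomorphic in $\bar q$,
\begin{equation}
\partial_{q_k}|\phi(q)\rangle\langle\phi(q)|=-|\phi(q)\rangle\langle\chi_k(q)| .
\label{eq:holo}
\end{equation}
Let $\eta_k\equiv\chi_k(Q)/|\phi(Q)|$. The identity
\begin{equation}
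\pi^{-m}\int(\bar q_k-\hat a_k^\dagger)|q\rangle\langle q|(q_k-\hat a_k)\,d^{2m}q
=[\hat a_k,\hat a_k^\dagger]=1
\end{equation}
shows that $\E|\eta_k|^2=1$. The trace of (\ref{eq:holo}) shows that
$\eta_k=\xi_{Q,k}\,\psi+\eta_k^\perp$ with $\eta_k^\perp$ orthogonal to $\psi$.
Thus $\sum_k\E|\eta_k^\perp|^2=m-J(Q)$, and so $M\ge0$.

Set $L_k\equiv\xi_{Q,k}+|\eta_k^\perp\rangle\langle\psi|/(1-t)-B_{\theta,k}$. The
three terms are orthogonal, which gives
\begin{equation}
\|L\|^2=J(Q)+\frac{m-J(Q)}{1-t}+m\theta=m(\theta+1/u_t),\qquad (L,Q)=m.
\end{equation}
Let $O(Y_\theta,U)$ be a bounded operator on $A$. The function
$q\mapsto\E\,O(\theta q+B_\theta,U)$ is smooth, and its $q_k$-derivative is the
bounded function $\E[\bar B_{\theta,k}\,O(\theta q+B_\theta,U)]$. Integrating by
parts with (\ref{eq:holo}) gives
$\E\langle\eta_k|O|\psi\rangle=\E[\bar B_{\theta,k}\langle O\rangle]$, that is,
$(L_k,O)=0$. Hence $(L,Q-P_AQ)=m$, and the Cauchy--Schwarz inequality completes
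the proof.
\end{proof}

\begin{theorem}[Single-Receiver Bound]\label{thm:single}
In the above setting, let $F_*\equiv F(\kappa,N,M,d+\kappa)$. For every
$\varepsilon>0$,
\begin{align}
I(A;C\mid U)&\le mF_*+d\,\err,\label{eq:a}\\
I(A;C\mid U)&\le mF_*+m\,\Theta\,\frac{\kappa(N-M)}{n_0}
+\Big(1+\frac1\varepsilon\Big)\kappa(N+1)\,\err,\label{eq:b}
\end{align}
where $\Theta\equiv(1+\varepsilon)\big(1+\kappa(N+1)/n_0\big)^2-n_0/d>0$.
\end{theorem}

The second bound is much less sensitive to non-Gaussian noise. In exchange, it
has a term proportional to $N-M$.

\medskip
\begin{proof}
All of the entropies involved are finite, and $A$ is pure given $Q$. Therefore
\begin{equation}
I(A;C\mid U)=I(Q;C\mid U)-\big[I(Q;AC\mid U)-I(Q;A\mid U)\big].
\label{eq:split}
\end{equation}
Let $v\equiv N+1$ and $f_d(x)\equiv\kappa x^2/(\kappa x+d+t)$. This function is
increasing, and for $u>0$,
\begin{equation}
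\int_0^\infty f_d\Big(\frac1{\theta+1/u}\Big)d\theta
=\ln\Big(1+\frac{\kappa u}{d+t}\Big).
\label{eq:fint}
\end{equation}
The output operator $\hat c$ lies in the range of $P_C$, as one sees by truncating
the photon number. Write $\hat c=\alpha+\hat\nu$. Then $\|\hat\nu\|^2=mt$, and
$\hat\nu$ is orthogonal to all random operators on $A$, including scalars.

\emph{Step 1: the bracket in (\ref{eq:split}).} Let $Q'\equiv Q-P_AQ$. By
Lemma~\ref{lem:immse}, the bracket equals $\iint\|P_{AC}Q'\|^2$. The range of
$P_{AC}$ contains $\hat c-\sqrt\kappa P_AQ=\sqrt\kappa\,Q'+W+\hat\nu$, and these
three terms are orthogonal. Projecting $Q'$ on this one vector gives
$\|P_{AC}Q'\|^2\ge mf_d(\|Q'\|^2/m)$. By Lemma~\ref{lem:cr} and (\ref{eq:fint}),
the bracket is at least $m\int_0^1\ln(1+\kappa u_t/(d+t))\,dt$. Now put
$v_\theta\equiv1/(\theta+1/v)$ and
\begin{equation}
G_d\equiv g(d+\kappa v)-g(d)=\iint f_d(v_\theta).
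\end{equation}
Comparing with (\ref{eq:Fint}), we have shown that
\begin{equation}
I(A;C\mid U)\le mF_*+I(Q;C\mid U)-mG_d .
\label{eq:step1}
\end{equation}

\emph{Step 2: proof of (\ref{eq:a}).} The energy bound gives
$H(C\mid U)\le mg(d+\kappa v)$. The quantity $mg(d)-H(C\mid QU)$ is the average
relative entropy between $\E[\,|W\rangle\langle W|\mid U]$ and the thermal state
with $d$ photons per mode. That thermal state is the mixture of coherent states
with law $\N_d$. By data processing and (\ref{eq:lsi}), the quantity is at most
$d\,\err$. Thus
\begin{equation}
I(Q;C\mid U)\le mG_d+d\,\err ,
\label{eq:step2}
\end{equation}
and (\ref{eq:a}) follows.

\emph{Step 3: the link without interference.} Let $e\equiv\|\tilde Q\|^2/m$.
Linear estimation gives $e\le v_\theta$. The vector $\xi_Q-B_\theta$ is orthogonal
to all functions of $Y_\theta$ and has inner product $m$ with $Q$, so
$e\ge1/(\theta+1/(M+1))$. Hence (\ref{eq:fint}) gives
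\begin{equation}
0\le\Xi\equiv\iint\big[f_{n_0}(v_\theta)-f_{n_0}(e)\big]\le\frac{\kappa(N-M)}{n_0}.
\label{eq:Xi}
\end{equation}
Let $P^0$ project onto the operators on $C$ that depend on $(Y_\theta,U,X)$. Its
range contains $\tilde c_0\equiv\sqrt\kappa\,\tilde Q+Z+\hat\nu$, so we can write
\begin{equation}
P^0\tilde Q=\frac{\sqrt\kappa\,e}{\kappa e+n_0+t}\,\tilde c_0+y,\qquad
y\perp\tilde c_0,\qquad \|P^0\tilde Q\|^2=mf_{n_0}(e)+\|y\|^2 .
\label{eq:P0}
\end{equation}
A receiver who knows $X$ can remove it by a displacement. We may therefore apply
Lemma~\ref{lem:immse} and (\ref{eq:step2}) with side information $(U,X)$ and
noise $Z$. This gives $\iint\|P^0\tilde Q\|^2\le mG_{n_0}$, that is,
\begin{equation}
\iint\|y\|^2\le m\,\Xi .
\label{eq:y}
\end{equation}

\emph{Step 4: proof of (\ref{eq:b}).} Write $P=P_C$ and $\zeta\equiv PZ/n_0$. For a
bounded operator $O$ on $C$, we have
$\partial_{\alpha_k}\langle\alpha|O|\alpha\rangle
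=\langle\alpha|O\hat\nu_k^\dagger|\alpha\rangle$. Gaussian integration by parts
in $Z$ therefore gives $P\hat\nu=t\zeta$. Also, $\langle\alpha|O|\alpha\rangle$
depends on $Z$ only through $W$, so (\ref{eq:stam}) gives $P\xi_W=\zeta$. Since
$PP^0=P$, applying $P$ to (\ref{eq:P0}) and rearranging yields
\begin{equation}
P\tilde Q=\sqrt\kappa\,e\,\zeta+\Big(1+\frac{\kappa e}{n_0+t}\Big)Py .
\end{equation}
The vector $\tilde c\equiv\sqrt\kappa\,\tilde Q+W+\hat\nu$ lies in the range of
$P$, so
\begin{equation}
\tilde c=\sqrt\kappa\,P\tilde Q+(d+t)\zeta-d\,P(\xi_W-W/d).
\end{equation}
Eliminating $\zeta$ from these two equations, we find
\begin{equation}
P\tilde Q=\frac{\sqrt\kappa\,e}{\kappa e+d+t}\,\tilde c+y',\qquad
\|y'\|\le e\sqrt{\kappa\,\err}+\Big(1+\frac{\kappa v}{n_0}\Big)\|y\| .
\end{equation}
The first term is exactly the orthogonal projection of $\tilde Q$ on $\tilde c$.
Hence $\|P\tilde Q\|^2=mf_d(e)+\|y'\|^2$.

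We have $f_d'(x)=1-(1+\kappa x/(d+t))^{-2}$. This is an increasing concave
function of $\kappa x/(d+t)$ that vanishes at zero, so
$f_d'\ge(n_0/d)f_{n_0}'$. It follows that $\iint f_d(e)\le G_d-(n_0/d)\,\Xi$.
Using Lemma~\ref{lem:immse}, (\ref{eq:y}), and
$\iint e^2\le\iint v_\theta^2=v$, we obtain
\begin{equation}
I(Q;C\mid U)\le mG_d+m\,\Theta\,\Xi+(1+1/\varepsilon)\,\kappa v\,\err .
\end{equation}
Together with (\ref{eq:step1}) and (\ref{eq:Xi}), this proves (\ref{eq:b}).
\end{proof}

\section{A Genie for the Interference}\label{sec:genie}

We now choose the side information $U$. It must reveal enough to make the
remaining noise nearly Gaussian. It must also leave each interferer with variance
at least $m/J(Q_i)$ per mode, or the bound would not match the code. The optimal
test channel of a rate--distortion problem does both. The first part of the proof
below is the usual optimality condition for that problem~\cite{Csiszar}.

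\begin{lemma}[Rate--Distortion Genie]\label{lem:rd}
Let $Q$ have a smooth density, finite second moment, and $J(Q)=m/v$. There is a
random vector $U$ such that $Q-U$ is $3v$-subgaussian given $U$, and such that
$x\equiv\E|Q-U|^2/m-v$ satisfies
\begin{equation}
0\le x\le\frac{\E|Q|^2}{m}-v,\qquad
\E\big|Q-U-v\,\xi_{Q|U}\big|^2\le\tfrac43\,mx .
\end{equation}
Here $\xi_{Q|U}$ is the score of $Q$ given $U$.
\end{lemma}

\begin{proof}
Let $\sigma\equiv3v$ and $k(q,u)\equiv e^{-|q-u|^2/\sigma}$. For a measure
$\varpi$ of mass at most one, let $G(q)\equiv\int k(q,u)\,\varpi(du)$. These
measures form a vaguely compact set. The functional $\E\ln G(Q)$ is upper
semicontinuous by Fatou's lemma, and it is finite at a point mass. So it has a
maximizer $\varpi$, which must have mass one. Perturbing $\varpi$ toward the point
mass at $z$, and using Fatou's lemma again, gives
\begin{equation}
\E\big[k(Q,z)/G(Q)\big]\le1\qquad\text{for all }z.
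\label{eq:kkt}
\end{equation}
Integration against $\varpi$ shows that equality holds for $\varpi$-almost every
$z$.

Given $Q=q$, draw $U$ from $k(q,u)\,\varpi(du)/G(q)$. Then $U$ has law $\varpi$,
and the conditional density of $Q$ is $p(q)k(q,u)/G(q)$. Setting $z=u+\sigma z'$
in (\ref{eq:kkt}) gives
$\E[e^{2\mathrm{Re}\,\bar z'\cdot(Q-u)}\mid U=u]\le e^{\sigma|z'|^2}$. This is the
subgaussian property. It implies that $\E[Q\mid U]=U$, which gives the upper bound
on $x$.

Let $T\equiv U-\E[U\mid Q]$, which is orthogonal to all functions of $Q$.
Differentiating the conditional density gives $\xi_{Q|U}=\xi_Q-T/\sigma$. Thus
$V\equiv Q-U-v\,\xi_{Q|U}$ is a function of $Q$ minus $\frac23T$, and so
$\E|T|^2\le\frac94\E|V|^2$. On the other hand, expanding the square gives
\begin{equation}
\E|V|^2=m(v+x)-2mv+v^2\Big(\frac mv+\frac{\E|T|^2}{\sigma^2}\Big)
=mx+\tfrac19\E|T|^2\le mx+\tfrac14\E|V|^2 .
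\end{equation}
This proves the last claim, and also that $x\ge0$.
\end{proof}

The next lemma shows that strong Gaussian noise hides most of the non-Gaussian
part of a subgaussian vector. The bound does not depend on the dimension.

\begin{lemma}[Contraction]\label{lem:con}
Let $X$ be $3v$-subgaussian with finite Fisher information. Let $W=X+Z$, where
$Z\sim\N_{n_0}$ is independent of $X$ and $n_0\ge v$. With
$\beta\equiv v/(v+n_0)$,
\begin{equation}
\E\big|W-(v+n_0)\xi_W\big|^2\le3\sqrt{2\beta}\;\E|X-v\,\xi_X|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $V\equiv X-v\,\xi_X$ and $\hat V\equiv\E[V\mid W]$. By (\ref{eq:stam}),
\begin{equation}
\hat V=W-(v+n_0)\xi_W=\E[X-(v/n_0)Z\mid W].
\end{equation}
By Jensen's inequality, $\hat V$ is subgaussian with constant
$3v+v^2/n_0\le4v$.

Let $G_\theta\equiv\theta V+B_\theta$. The information $I(G_\theta;W)$ is at most
the average relative entropy between the law of $W$ given $G_\theta$ and
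$\N_{v+n_0}$. Applying (\ref{eq:ou}) conditionally on $G_\theta$, and then
(\ref{eq:lsi}) and (\ref{eq:gsv}), we obtain for $\theta\le1/v$
\begin{equation}
I(G_\theta;W)\le\beta\big[D(X\|\N_v)+I(G_\theta;X)\big]\le\frac{2\beta}{v}\|V\|^2 .
\end{equation}
Next, $I(G_\theta;W)=I(G_\theta;V)-I(G_\theta;V\mid W)$. By (\ref{eq:gsv}), this
equals $\int_0^\theta\|\delta_s\|^2ds$, where
$\delta_s\equiv\E[V\mid G_s,W]-\E[V\mid G_s]$. So there is some $\theta\le1/v$
with $\|\delta_\theta\|^2\le2\beta\|V\|^2$. For this $\theta$, (\ref{eq:dv}) gives
$\|\E[\hat V\mid G_\theta]\|^2\le8\beta\|V\|^2$. Therefore
\begin{equation}
\|\hat V\|^2=(\hat V,V)=(\hat V,\delta_\theta)+\big(\E[\hat V\mid G_\theta],V\big)
\le\big(\sqrt{2\beta}+\sqrt{8\beta}\big)\|V\|^2 ,
\end{equation}
as claimed.
\end{proof}

We now apply the two lemmas to the network. From here on we assume that
\begin{equation}
\Gamma\equiv\max_j\frac1n\sum_i\kappa_{ji}(N_i+1)\le\frac1{100}.
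\label{eq:Gamma}
\end{equation}
Fix any $m$ and any states $\rho_i$ as in (\ref{eq:fano}). Let $M_i$ be the
effective entangled photon number of sender $i$, and let
$\Delta_i\equiv N_i-M_i$. Apply Lemma~\ref{lem:rd} to each $Q_i$ independently,
with $v=M_i+1$. This produces $U_i$, $V_i$, and numbers
\begin{equation}
0\le x_i\le\Delta_i .
\end{equation}

Give $U\equiv(U_i)_{i\ne j}$ to receiver $j$. Since $U$ is independent of $A_j$,
we have $I(A_j;C_j)\le I(A_j;C_j\mid U)$. After a displacement and a phase
rotation, (\ref{eq:eb}) takes the form required by Theorem~\ref{thm:single}, with
$\kappa=\kappa_{jj}$ and, up to that phase,
$X=\sum_{i\ne j}h_{ji}(Q_i-U_i)$. Define
\begin{equation}
\bar v_j\equiv\sum_{i\ne j}\kappa_{ji}(M_i+1),\qquad
\bar x_j\equiv\sum_{i\ne j}\kappa_{ji}x_i .
\end{equation}
Then $d=n_0+\bar v_j+\bar x_j$, so that
\begin{equation}
F_*=F_j\big(M_j,\,b_j(\mathbf M)+\bar x_j\big).
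\label{eq:Fstar}
\end{equation}

If $\bar v_j=0$, then $\err=0$. Otherwise, given $U$, the vector $X$ is
$3\bar v_j$-subgaussian. By (\ref{eq:stam}), $X-\bar v_j\xi_{X|U}$ is the
conditional expectation of $\sum_{i\ne j}h_{ji}V_i$ given $(X,U)$. The $V_i$ are
independent and centered, so this vector has mean square at most
$\frac43m\bar x_j$. By (\ref{eq:Gamma}),
\begin{equation}
\bar v_j\le\Gamma n,\qquad(1-\Gamma)n\le n_0\le d\le(1+\Gamma)n,\qquad
\frac{\bar v_j}{\bar v_j+n_0}\le\frac{\Gamma n-\kappa_{jj}}{n-\kappa_{jj}}\le\Gamma .
\label{eq:ranges}
\end{equation}
Finally, $W/d$ is the multiple of $W$ that is closest to $\xi_W$. Applying
Lemma~\ref{lem:con} for each value of $U$ and averaging, we conclude that
\begin{equation}
\err\le\frac{4\sqrt{2\Gamma}}{(1-\Gamma)^2}\,\frac{m\bar x_j}{n^2}.
\label{eq:errbound}
\end{equation}

\section{The Sum Capacity}

\begin{theorem}[Treating Interference as Noise]\label{thm:sum}
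Let $\mu_j\ge0$. Suppose that $\Gamma\le1/100$ and that, for every sender $i$,
\begin{equation}
6\sqrt\Gamma\,\sum_{j\ne i}\mu_j\kappa_{ji}\le\frac{n}{n+1}\,\ell(N_i)\,\mu_i\kappa_{ii}.
\label{eq:cond}
\end{equation}
Then
\begin{equation}
\max_{\mathbf R\in\mathcal C}\sum_j\mu_jR_j
=\sum_j\mu_j\,F\Big(\kappa_{jj},N_j,N_j,\,n+\sum_{i\ne j}\kappa_{ji}N_i\Big).
\end{equation}
TMSV inputs attain this value when every receiver treats interference as noise.
\end{theorem}

\begin{proof}
Achievability follows from Theorem~\ref{thm:ach}. For the converse, combine
(\ref{eq:a}) with (\ref{eq:Fstar})--(\ref{eq:errbound}). Since $F$ decreases in
$b$ and $4\sqrt2\cdot1.01/0.99^2<5.83$,
\begin{equation}
\frac1mI(A_j;C_j)\le r_j(\mathbf M)+5.83\sqrt\Gamma\,\frac{\bar x_j}{n}.
\label{eq:light}
\end{equation}
By (\ref{eq:slopes}),
\begin{equation}
r_j(\mathbf M)\le r_j(\mathbf N)-\frac{\kappa_{jj}\ell(N_j)}{1.01(n+1)}\Delta_j
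+\frac\Gamma n\sum_{i\ne j}\kappa_{ji}\Delta_i .
\end{equation}
Using $x_i\le\Delta_i$ and $\Gamma\le0.1\sqrt\Gamma$, we obtain
\begin{equation}
\sum_j\mu_j\Big[\frac1mI(A_j;C_j)-r_j(\mathbf N)\Big]\le
\sum_i\Delta_i\Big[\frac{5.93\sqrt\Gamma}{n}\sum_{j\ne i}\mu_j\kappa_{ji}
-\frac{\mu_i\kappa_{ii}\ell(N_i)}{1.01(n+1)}\Big].
\end{equation}
Since $5.93\cdot1.01<6$, condition (\ref{eq:cond}) makes every bracket on the
right nonpositive. The claim follows from (\ref{eq:fano}).
\end{proof}

As an example, take two pairs with $n=20$ and $N_1=N_2=0.01$, the microwave values
used in Ref.~\cite{SHGZZ}. Let the direct transmissivities be $10^{-3}$ and the
cross transmissivities be $10^{-2}$. With equal weights, (\ref{eq:cond}) reads
approximately $1.41\le2.58$. So it is exactly optimal to treat interference as
noise, although the interference is ten times stronger than the signal. Each pair
then obtains about $4.6$ times its interference-free unassisted capacity.

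\section{The Capacity Region under Strong Interference}

Condition (\ref{eq:cond}) fails when a weight is very small. A sender with a small
weight should then move photons into the layer that the other receivers can
remove. The following theorem covers all weights at once. Its hypothesis can be
met by making the loss large or by making the background large.

\begin{theorem}[Capacity Region]\label{thm:region}
Fix $K$ and positive numbers $k_{ji}$, $N_i$, and $n_*$. There is a constant
$\gamma_0>0$, depending only on these data, with the following property. For
every channel with
\begin{equation}
\kappa_{ji}=\tau k_{ji},\qquad n\ge n_*,\qquad 0<\tau/n\le\gamma_0,
\end{equation}
we have $\mathcal C\subseteq\mathcal R$. If in addition $k_{ji}>k_{ii}$ for all
$j\ne i$, then
\begin{equation}
\mathcal C=\mathcal R .
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma\equiv\tau/n$. Below, $c_1,c_2,\dots$ are positive constants that
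depend only on the fixed data. In particular, they do not depend on $m$, the input
states, or the weights. For small $\gamma$, (\ref{eq:Gamma}) holds. If
$k_{ji}>k_{ii}$ for all $j\ne i$, then (\ref{eq:strong}) also holds for small
$\gamma$, and Theorem~\ref{thm:ach} gives $\mathcal R\subseteq\mathcal C$.

The set $\mathcal R$ is compact, convex, and closed under lowering rates. By
(\ref{eq:fano}), the converse follows if we show, for all weights $\mu_j\ge0$ and
all inputs, that
\begin{equation}
\frac1m\sum_j\mu_jI(A_j;C_j)\le\max_{\mathbf M'}\Phi(\mathbf M'),\qquad
\Phi\equiv\sum_j\mu_jr_j .
\label{eq:goal}
\end{equation}
After scaling and relabeling, assume that $\mu_1=1$ is the largest weight. Call
pair $j$ \emph{heavy} if $\mu_j\ge\gamma^{3/4}$, and \emph{light} otherwise.

For a light pair, (\ref{eq:light}) gives
\begin{equation}
\frac{\mu_j}mI(A_j;C_j)\le\mu_jr_j(\mathbf M)+c_1\gamma^{9/4}\sum_{i\ne j}x_i .
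\label{eq:l}
\end{equation}
For a heavy pair, we use (\ref{eq:b}) with $\varepsilon=\gamma^{1/4}$. By
(\ref{eq:ranges}), $\Theta$ is at most a constant times $\gamma^{1/4}$. By
(\ref{eq:Fstar}) and (\ref{eq:slopes}), and because $n\ge n_*$ and all $k_{ji}$
are positive, $F_*\le r_j(\mathbf M)-c_2\gamma^2\sum_{i\ne j}x_i$. With
(\ref{eq:errbound}), this gives
\begin{equation}
\frac1mI(A_j;C_j)\le r_j(\mathbf M)+c_3\gamma^{5/4}\Delta_j
-\big(c_2\gamma^2-c_4\gamma^{9/4}\big)\sum_{i\ne j}x_i .
\label{eq:h}
\end{equation}
We now form the weighted sum of (\ref{eq:h}) over the heavy pairs and add
(\ref{eq:l}). We keep the negative term only for $j=1$, and we use
$x_1\le\Delta_1$. The result is
\begin{equation}
\frac1m\sum_j\mu_jI(A_j;C_j)\le\Phi(\mathbf M)
+c_5\gamma^{5/4}\sum_{j\text{ heavy}}\mu_j\Delta_j
-\big(c_2\gamma^2-c_6\gamma^{9/4}\big)\sum_{i\ne1}x_i .
\label{eq:total}
\end{equation}
For small $\gamma$, the last term is nonpositive.

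Let $\mathbf M'$ be obtained from $\mathbf M$ by raising $M_j$ to $N_j$ for every
heavy $j$. For such $j$ and small $\gamma$, (\ref{eq:slopes}) gives
\begin{equation}
\frac{\partial\Phi}{\partial M_j}\ge c_7\gamma\mu_j-c_8\gamma^2
\ge\tfrac12c_7\gamma\mu_j\ge c_5\gamma^{5/4}\mu_j
\end{equation}
throughout the parameter box. Hence the right side of (\ref{eq:total}) is at most
$\Phi(\mathbf M')$, which proves (\ref{eq:goal}).
\end{proof}

\subsection{Comparison with Unassisted Communication}

If the other senders transmit vacuum, pair $j$ has assisted capacity
$F_j(N_j,n)$~\cite{HW} and unassisted capacity
$F_j(0,n)=g(\kappa_{jj}N_j+n)-g(n)$~\cite{GGCH}. Under (\ref{eq:strong}), the
choice $\mathbf M=0$ gives every pair its unassisted capacity at the same time.
This is Carleial's phenomenon~\cite{C75}, which Guha, Savov, and Wilde~\cite{GSW}
established for coherent states. It does not extend to the assisted capacities.

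\begin{corollary}[The Price of Entanglement]\label{cor:price}
Assume the hypotheses of Theorem~\ref{thm:region}, including $k_{ji}>k_{ii}$ for
$j\ne i$. A rate vector with $R_1=F_1(N_1,n)$ lies in $\mathcal C$ if and only if
\begin{equation}
R_i\le F_i(0,\,n+\kappa_{i1}N_1)\qquad\text{for all }i\ne1 .
\end{equation}
The right side is strictly less than the unassisted capacity $F_i(0,n)$.
\end{corollary}

\begin{proof}
By (\ref{eq:slopes}), $r_1(\mathbf M)\le F_1(N_1,n)$, with equality only at
$\mathbf M=(N_1,0,\dots,0)$. A point of $\mathcal R$ with $R_1=F_1(N_1,n)$ can
therefore use only this $\mathbf M$. The last claim holds because $F$ is strictly
decreasing in $b$.
\end{proof}

\section{Conclusion}

We have determined the entanglement-assisted capacity region of the $K$-pair
bosonic interference channel under strong interference at low signal-to-noise
ratio. We have also found the sum capacity under the explicit
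condition~(\ref{eq:cond}), which does not require strong interference. In both
regimes, TMSV states and coherent displacements are all that the senders need.

Several questions remain open. We have not optimized the threshold $\gamma_0$, and
our method needs enough background for the representation~(\ref{eq:eb}), so it
does not cover pure loss. When some cross links are weak, we have not determined
the part of the boundary that corresponds to very unequal weights. Finally, our
results do not settle the multiple access question of Xu and Wilde. There the
receiver holds the interferer's idler, and our approach would need a version of
Lemma~\ref{lem:rd} with quantum side information.

\appendix

\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:immse}]
Since $U$ is independent of $Q$ and of the Brownian motion, it suffices to prove
the identity for each value of $U$. Let $\sigma_q$ be the state of $S$ given
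$Q=q$. We use the variational formula
\begin{equation}
\|P_S\tilde Q\|^2=\sup_O\sum_k\E\Big[2\,\mathrm{Re}\big(\overline{\tilde Q_k}\,
\Tr\{\sigma_QO_k\}\big)
-\Tr\big\{\sigma_Q\big((1-t)O_k^\dagger O_k+tO_kO_k^\dagger\big)\big\}\Big],
\label{eq:var}
\end{equation}
where the $O_k$ are bounded operator-valued functions of $Y_\theta$.

Suppose first that $S$ is finite-dimensional and that the $\sigma_q$ are bounded
below by a fixed positive multiple of the identity. The vector $Y_\theta$ is a
sufficient statistic for $Q$ given the path up to time $\theta$. Define
\begin{equation}
\sigma(\theta)\equiv\E[\sigma_Q\mid Y_\theta],\qquad
\Lambda_k\equiv\E[\tilde Q_k\sigma_Q\mid Y_\theta].
\end{equation}
The posterior density of $Q$ is proportional to
$p(q)\exp\{2\mathrm{Re}\,\bar q\cdot Y_\theta-\theta|q|^2\}$. It\^o's formula
gives the filtering equation
\begin{equation}
d\sigma=\sum_k\big(\Lambda_k^\dagger\,dB_k'+\Lambda_k\,d\bar B_k'\big),
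\end{equation}
where $dB'=dY_\theta-\E[Q\mid Y_\theta]\,d\theta$ is the innovation Brownian
motion. Let $p_r$ be the eigenvalues of $\sigma(\theta)$, and take matrix elements
in its eigenbasis. By the formula for the Hessian of the entropy,
\begin{equation}
-\frac{d}{d\theta}\E H(\sigma(\theta))
=\E\sum_{k,r,s}|(\Lambda_k)_{rs}|^2\,\frac{\ln p_r-\ln p_s}{p_r-p_s}
=\int_0^1\E\sum_{k,r,s}\frac{|(\Lambda_k)_{rs}|^2}{(1-t)p_s+tp_r}\,dt .
\end{equation}
Maximizing (\ref{eq:var}) entry by entry shows that the last integrand is
$\|P_S\tilde Q\|^2$. Since $Y_\theta/\theta\to Q$, martingale convergence gives
$\sigma(\theta)\to\sigma_Q$. Integration over $\theta$ therefore yields
$H(\E\sigma_Q)-\E H(\sigma_Q)=I(Q;S)$.

For general $S$, let $\Pi_l$ be finite-rank projections that increase to the
identity. Let $\mathcal T_l$ be the channel that compresses to the range of
$\Pi_l$, replaces the discarded weight by the maximally mixed state on that range,
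and then mixes in that state with probability $1/l$. The identity holds for the
states $\mathcal T_l(\sigma_q)$, and these converge to $\sigma_q$ in trace norm.
Their Holevo information converges to $I(Q;S)$, by data processing and lower
semicontinuity.

For each $(t,\theta)$, the supremum (\ref{eq:var}) for the processed states is at
most the original one, by the Kadison--Schwarz inequality for
$\mathcal T_l^\dagger$. Its limit inferior is at least the original one, because
the expression converges for each fixed $O$. The integrands thus converge to their
limit and never exceed it. By Fatou's lemma, the integrals converge as well.
\end{proof}

\end{document}
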